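# Unslicing the Double-Sliced Mixture Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-sliced mixture Wasserstein (DSMW) distance of Piening and Beinert compares Gaussian mixture models (GMMs) by sorting projected means and standard deviations. They relate it to the sliced Wasserstein (SW) distance by the bound $\mathrm{SW}_2\le C\,\mathrm{DSMW}^{1/6}$ on compact parameter sets. We study how far this guarantee can be improved. First, we prove $\mathrm{SW}_2^2\le 8\sqrt{2\pi}\,e^{-3/2}\,\mathrm{DSMW}^2$ for all GMMs and show that the constant is optimal in every dimension. Second, for non-degenerate components, we remove the slicing on the left: DSMW linearly controls the total variation and 1-Wasserstein distances, uniformly in the number of components. For the $p$-Wasserstein distance in dimension $d\ge2$, there is a phase transition. If two mixtures differ only in components with bounded means and covariance eigenvalues in $[\lambda,\kappa\lambda]$, and such components carry at least half of the mass, the optimal Hölder exponent is exactly $\min\{1,\kappa/(p(\kappa-1))\}$. When all components obey these bounds, linear control of the 2-Wasserstein distance holds for $\kappa<2$ and fails for $\kappa>3+2\sqrt2$.

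## 1 Introduction

Gaussian mixture models (GMMs) are stored as lists of weights, means, and covariances, and fast metrics for GMMs work directly on these lists. The mixture Wasserstein (MW) distance (Delon & Desolneux, 2020) does so with a useful guarantee: it dominates the 2-Wasserstein distance between the mixtures, whatever the number of components. To lower its cost, Piening & Beinert (2025a) project twice, first the Gaussians onto a line and then the resulting pairs of means and standard deviations onto another line. Their double-sliced mixture Wasserstein (DSMW) distance needs only sorting, and they use it to compress and average GMMs. In such tasks, a small loss should certify that the distributions are close. They prove a certificate of this kind for the sliced Wasserstein (SW) distance, with exponent $1/6$ and on compact parameter sets. We ask how much of the guarantee of MW really survives the two projections.

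### 1.1 Related Work

**Sliced and Unsliced Metrics** Bonnotte (2013) bounds the Wasserstein distance on a ball by a power of the SW distance. The optimal exponent is due to Carlier et al. (2025) for order one and to Zighem (2026) for all orders; for order two and $d\ge2$, it equals $2/(d+2)$. Niles-Weed & Shkrob (2026) obtain sharp examples for the max-sliced distance from mixtures of increasingly flat Gaussians. All these exponents deteriorate with the dimension. Our examples share one device with those of Zighem (2026): a common background makes it cheap to move a small mass within each slice.

**Metrics between Gaussian Mixtures** A doubly sliced distance for GMMs was proposed independently by Nguyen & Mueller (2024). Further constructions appear in (Bonet et al., 2025; Piening & Beinert, 2025b). The result closest to ours is (Piening & Beinert, 2025a, Prop. 3.7). Inserting the planar bound of Zighem (2026) into its proof raises $1/6$ to any exponent below $1/2$, still for SW and compact parameter sets. For mixtures with a common covariance, Hermite expansions are a standard way to pass from moments to densities (Wu & Yang, 2020; Doss et al., 2023; Jung & Gao, 2026). We combine them with the moment conditions of the Radon transform (Helgason, 2011) and the Chebyshev approximation of monomials (Newman & Rivlin, 1976; Sachdeva & Vishnoi, 2014).

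### 1.2 Contribution

- We bound $\mathrm{SW}_2$ linearly by DSMW, without compactness, and determine the best constant; see Theorem 3.1.

- For non-degenerate components, we bound the difference of the mixture densities pointwise by DSMW times a Gaussian, uniformly in the number of components; see Theorem 4.2.

- We find the optimal exponent in $\mathrm W_p\le C\,\mathrm{DSMW}^\alpha$ for such mixtures, which may in addition share arbitrary components; see Theorem 4.1. It is the same for all $d\ge2$ and has a phase transition in the condition number. The transition persists when the shared components obey the same bounds as the others. In that case, we locate it only within an interval.

### 1.3 Outline

Section 2 fixes the notation. Section 3 treats the SW distance, and Section 4 the unsliced distances. Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Wasserstein and Sliced Wasserstein Distance

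For $1\le p<\infty$, let $\mathrm W_p$ be the $p$-Wasserstein distance. Throughout, $\mathrm d\theta$ is the uniform *probability* measure on the sphere. With $\pi_\theta(x)\coloneqq\theta\cdot x$, we set
$$\mathrm{SW}_p^p(\mu_0,\mu_1)\coloneqq\int_{\mathbb S^{d-1}}\mathrm W_p^p(\pi_{\theta,\sharp}\,\mu_0,\pi_{\theta,\sharp}\,\mu_1)\,\mathrm d\theta .$$

We use the joint convexity of $\mathrm W_p^p$ and three standard upper bounds. The first is (Villani, 2003, Prop. 7.10):
$$\mathrm W_p^p(\mu_0,\mu_1)\le 2^{p-1}\int\|x\|^p\,\mathrm d|\mu_0-\mu_1|(x).\tag{1}$$
Second, let $p>1$, let $\mu_0,\mu_1$ have finite $p$th moments and densities bounded below by a function $\gamma>0$, and let $\mu_0-\mu_1=\operatorname{div}J$ as distributions. Then
$$\mathrm W_p^p(\mu_0,\mu_1)\le\int\|J\|^p\,\gamma^{1-p}\,\mathrm dx.\tag{2}$$
This is the Benamou–Brenier inequality (Ambrosio et al., 2008, Thm 8.3.1) along the curve $(1-t)\mu_0+t\mu_1$.

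Third, let a probability measure $\eta$ on $\mathbb R$ have atoms of mass at least $w$ at $x_0<\dots<x_{r-1}$, and let $x_r\ge x_{r-1}$. Shifting the mass $w$ from each $x_j$ to $x_{j+1}$ gives
$$\mathrm W_2^2(\eta,\;\eta-w\delta_{x_0}+w\delta_{x_r})\le w\,(x_r-x_0)\max_j\,(x_{j+1}-x_j).\tag{3}$$

### 2.2 Double Slicing of Gaussian Mixtures

Let $\mathrm{GMM}_d(\infty)$ be the set of finite mixtures $\mu=\sum_k\omega^k\,\mathcal N(m^k,\Sigma^k)$ on $\mathbb R^d$ with positive semi-definite covariances. The subset with all $(m^k,\Sigma^k)$ in a parameter set $P$ is $\mathrm{GMM}_{d,P}(\infty)$. The parameters of $\pi_{\theta,\sharp}\,\mu$ form the planar measure
$$\nu_\theta(\mu)\coloneqq\sum_k\omega^k\,\delta_{(\theta\cdot m^k,\;(\theta^\top\Sigma^k\theta)^{1/2})}.$$
The DSMW distance and its analogue of order one are
$$\begin{aligned}\mathrm{DSMW}^2(\mu_0,\mu_1)&\coloneqq\int_{\mathbb S^{d-1}}\mathrm{SW}_2^2(\nu_\theta(\mu_0),\nu_\theta(\mu_1))\,\mathrm d\theta,\\ \mathrm{DSMW}_1(\mu_0,\mu_1)&\coloneqq\int_{\mathbb S^{d-1}}\mathrm{SW}_1(\nu_\theta(\mu_0),\nu_\theta(\mu_1))\,\mathrm d\theta .\end{aligned}$$
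By Jensen's inequality, $\mathrm{DSMW}_1\le\mathrm{DSMW}$.

Every compact set of non-degenerate parameters lies in a set
$$P\coloneqq\{(m,\Sigma)\mid\|m\|\le R,\ \lambda\boldsymbol I_d\preceq\Sigma\preceq\Lambda\boldsymbol I_d\},\qquad R\ge0,\quad 0<\lambda<\Lambda,\tag{4}$$
whose *condition number* is $\kappa\coloneqq\Lambda/\lambda$. We call $(\mu_0,\mu_1)$ a *$P$-pair* if
$$\mu_i=t\mu_i'+(1-t)\beta,\qquad t\in[\tfrac12,1],\quad\mu_i'\in\mathrm{GMM}_{d,P}(\infty),\quad\beta\in\mathrm{GMM}_d(\infty).\tag{5}$$
Thus the two mixtures agree outside $P$ and place at least half of their weight in $P$. The case $t=1$ covers all pairs in $\mathrm{GMM}_{d,P}(\infty)$. Constants $c,C>0$ may change from line to line, but they never depend on the mixtures or their numbers of components.

## 3 Comparison with the Sliced Wasserstein Distance

A sample from $\mathcal N(m,\sigma^2)$ has the form $m+Z\sigma$ with $Z$ standard normal. Conditionally on $Z$, this is a linear projection of $(m,\sigma)$, so the second slicing already contains a coupling of the mixtures. This coupling turns out to give the best constant.

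**Theorem 3.1.** *For all $d\ge1$ and $\mu_0,\mu_1\in\mathrm{GMM}_d(\infty)$,*
$$\mathrm{SW}_2^2(\mu_0,\mu_1)\le C_*\,\mathrm{DSMW}^2(\mu_0,\mu_1),\qquad C_*\coloneqq8\sqrt{2\pi}\,e^{-3/2}\approx4.47 .$$
*In no dimension can $C_*$ be replaced by a smaller constant.*

*Proof.* Let $\varphi$ be the standard normal density, and let $L_z(m,\sigma)\coloneqq m+z\sigma$. The projection of the plane in the direction of angle $\arctan z$ is $(1+z^2)^{-1/2}L_z$. Hence planar measures $\nu_0,\nu_1$ satisfy
$$\mathrm{SW}_2^2(\nu_0,\nu_1)=\frac1\pi\int_{\mathbb R}\mathrm W_2^2(L_{z,\sharp}\,\nu_0,L_{z,\sharp}\,\nu_1)\,\frac{\mathrm dz}{(1+z^2)^2}.\tag{6}$$
For $\nu_i=\nu_\theta(\mu_i)$, we have $\pi_{\theta,\sharp}\,\mu_i=\int L_{z,\sharp}\,\nu_i\;\varphi(z)\,\mathrm dz$. Convexity and (6) yield
$$\begin{aligned}\mathrm W_2^2(\pi_{\theta,\sharp}\,\mu_0,\pi_{\theta,\sharp}\,\mu_1)&\le\int\mathrm W_2^2(L_{z,\sharp}\,\nu_0,L_{z,\sharp}\,\nu_1)\,\varphi(z)\,\mathrm dz\\&\le\pi\max_z\big[(1+z^2)^2\varphi(z)\big]\;\mathrm{SW}_2^2(\nu_0,\nu_1).\end{aligned}$$
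The maximum is attained at $z^2=3$, and $16\pi\varphi(\sqrt3)=C_*$. Integration over $\theta$ proves the inequality.

For the optimality, first let $d=1$. For small $h>0$, put
$$\epsilon\coloneqq h^2,\qquad U\coloneqq[-h^{-1},0]\cup[h,h^{-1}],\qquad X\coloneqq U\cap\epsilon^2\mathbb Z,\qquad K\coloneqq|X|+1,$$
and define
$$\mu_i\coloneqq\frac1K\Big(\sum_{x\in X}\delta_x+\mathcal N(-\sqrt3+i\epsilon,\,1)\Big),\qquad i=0,1 .$$
The distribution functions $F_i$ of $\mu_i$ are strictly increasing. Since $(0,h)$ contains no atom, $F_1(x+\epsilon)=F_0(x)$ for $0<x<h-\epsilon$. The quantile formula for $\mathrm W_2$ therefore gives
$$\frac K{\epsilon^2}\,\mathrm W_2^2(\mu_0,\mu_1)\ge\int_0^{h-\epsilon}\varphi(x+\sqrt3)\,\mathrm dx=h\,\varphi(\sqrt3)+\mathcal O(h^2).$$

Under $L_z$, the parameters $(x,0)$ of the Dirac components are mapped to $X$. The remaining component is mapped to $s+i\epsilon$, where $s\coloneqq z-\sqrt3$. Thus the squared distance in the integrand of (6) is always at most $\epsilon^2/K$. If $[s,s+\epsilon]\subset U$, it is at most $\epsilon^3/K$ by (3). This inclusion fails only if $-\epsilon<s<h$ or $|s|>h^{-1}-\epsilon$. Consequently,
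$$\frac K{\epsilon^2}\,\mathrm{DSMW}^2(\mu_0,\mu_1)\le\frac1\pi\int_{\sqrt3-\epsilon}^{\sqrt3+h}\frac{\mathrm dz}{(1+z^2)^2}+\mathcal O(\epsilon)+\mathcal O(h^3)=\frac h{16\pi}+\mathcal O(h^2).$$
The ratio $\mathrm W_2^2/\mathrm{DSMW}^2$ thus tends to $C_*$ as $h\to0$.

For $d>1$, place the example on the first coordinate axis. Up to a reflection, the slice in direction $\theta$ is the one-dimensional example scaled by $|\theta_1|$. Both squared distances are therefore multiplied by $1/d$. □

## 4 Comparison with the Wasserstein Distance

On mixtures of Dirac measures, $\mathrm{DSMW}=\mathrm{SW}_2/\sqrt2$. If these are allowed, the exponent in $\mathrm W_2\le C\,\mathrm{DSMW}^\alpha$ cannot exceed $2/(d+2)$ for $d\ge2$ (Zighem, 2026, Thm 1.1). For non-degenerate components, the condition number takes over the role of the dimension.

**Theorem 4.1.** *Let $d\ge2$ and $1\le p<\infty$, and let $P$ be given by* (4).

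1. *If $0<\alpha\le1$ and $\alpha<\frac{\kappa}{p(\kappa-1)}$, there exists $C>0$ such that every $P$-pair satisfies*
$$\mathrm W_p(\mu_0,\mu_1)\le C\,\mathrm{DSMW}(\mu_0,\mu_1)^\alpha.\tag{7}$$
*The same holds with $\mathrm{DSMW}_1$ in place of* DSMW.

2. *If $\alpha>\min\big\{1,\frac{\kappa}{p(\kappa-1)}\big\}$, then* (7) *fails on $P$-pairs for every $C$. With $\mathrm{DSMW}_1$, it fails already on $\mathrm{GMM}_{d,P}(\infty)$.*

3. *If $\alpha>\min\big\{1,\frac{(\kappa+1)^2}{p(\kappa-1)^2}\big\}$, then* (7) *fails on $\mathrm{GMM}_{d,P}(\infty)$ for every $C$.*

Since the bounds in parts 1 and 3 both decrease to $1/p$ as $\kappa\to\infty$, the largest exponent valid on every compact non-degenerate parameter set is exactly $1/p$. For $p=2$, the results read as follows.

| Class of pairs | Linear bound holds | Linear bound fails |
|---|---|---|
| all GMMs, $d=1$ | always | never |
| $P$-pairs, $d\ge2$ | $\kappa<2$ | $\kappa>2$ |
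| $\mathrm{GMM}_{d,P}(\infty)$, $d\ge2$ | $\kappa<2$ | $\kappa>3+2\sqrt2$ |

### 4.1 Pointwise Control of the Densities

The main step is to undo both slicings without losing Gaussian decay.

**Theorem 4.2.** *Let $d\ge2$, let $P$ be given by* (4), *and let $\Lambda'>\Lambda$. There exists $C>0$ such that, for every $P$-pair, the density $f$ of $\mu_0-\mu_1$ satisfies*
$$|f(x)|\le C\,\mathrm{DSMW}_1(\mu_0,\mu_1)\,e^{-\|x\|^2/(2\Lambda')}\qquad\forall x\in\mathbb R^d.$$

The proof uses one lemma for each slicing. Define polynomials $h_k$ by
$$h_k(s,u)\coloneqq\sum_{i+2j=k}\frac{s^iu^j}{i!\,j!\,2^j},\qquad\text{so that}\qquad\sum_{k\ge0}h_k(s,u)\,t^k=e^{st+ut^2/2},\tag{8}$$
and write $B_{k,n}\coloneqq2^{-k}\binom kn$. Undoing the first slicing on spherical harmonics of degree $k-2n$ will cost a factor $B_{k,n}^{-1/2}$, which can be exponentially large. The first lemma recovers this factor.

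**Lemma 4.3.** *Let $\rho,b>0$, and let $k=2n+\ell\ge1$ with $n,\ell\in\mathbb N_0$. There is a polynomial $g(s,u)$ of degree at most $k$ such that $h_k-g$ is a linear combination of monomials $s^iu^j$ with $i+2j<\ell$, and*
$$\max_{|s|\le\rho,\,|u|\le b}|g(s,u)|\le2\sqrt{(k+1)B_{k,n}}\;h_k(\sqrt2\rho,b).$$

*Proof.* Let $T_r$ be the Chebyshev polynomials, and let $S_j$ be a sum of $j$ independent uniform signs. The identity $\cos^j\vartheta=\mathbb E\cos(S_j\vartheta)$ implies $u^j=b^j\,\mathbb E\,T_{|S_j|}(u/b)$. Set
$$g(s,u)\coloneqq\sum_{i+2j=k}\frac{s^i\,b^j}{i!\,j!\,2^j}\;\mathbb E\big[T_{|S_j|}(u/b)\,\mathbf 1_{\{i+2|S_j|\ge\ell\}}\big].$$
Then $h_k-g$ has the required form. For $y\ge1$ and $\bar y\coloneqq(y+y^{-1})/2$, we use $y\le2\bar y$ to get
$$\mathbb P(i+2|S_j|\ge\ell)\le y^{(i-\ell)/2}\,\mathbb E\,y^{|S_j|}\le2\,y^{(i-\ell)/2}\,\bar y^{\,j}\le2\cdot2^{i/2}\,(y^{-\ell}\bar y^{\,k})^{1/2}.$$
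Since $|T_r|\le1$ on $[-1,1]$, the maximum of $|g|$ is at most $2(y^{-\ell}\bar y^{\,k})^{1/2}h_k(\sqrt2\rho,b)$. With $t\coloneqq(1+y^2)^{-1}\in(0,\frac12]$, we have
$$y^{-\ell}\bar y^{\,k}=2^{-k}\,t^{-n}(1-t)^{-(k-n)}.$$
Choose $t=n/k$, or let $t\to0$ if $n=0$. Then $n$ is a mode of the binomial distribution, so $\binom knt^n(1-t)^{k-n}\ge1/(k+1)$. The last display is therefore at most $(k+1)B_{k,n}$. □

The second slicing takes place in the plane and costs only a fixed number of derivatives.

**Lemma 4.4.** *For compact $Q\subset\mathbb R^2$, there exists $C>0$ such that all $\psi\in C^4(\mathbb R^2)$ supported in $Q$ and all finitely supported probability measures $\nu_0,\nu_1$ on $\mathbb R^2$ satisfy*
$$\Big|\int\psi\,\mathrm d(\nu_0-\nu_1)\Big|\le C\,\|\psi\|_{C^4}\,\mathrm{SW}_1(\nu_0,\nu_1).$$

*Proof.* For $r>0$ and $\xi\in\mathbb S^1$, integration by parts gives $|\hat\psi(r\xi)|\le C\|\psi\|_{C^4}(1+r)^{-4}$. Moreover, $|\hat\nu_0(r\xi)-\hat\nu_1(r\xi)|\le r\,\mathrm W_1(\pi_{\xi,\sharp}\,\nu_0,\pi_{\xi,\sharp}\,\nu_1)$, because $s\mapsto e^{-\mathrm irs}$ is $r$-Lipschitz. Apply Fourier inversion in polar coordinates and use $\int_0^\infty r^2(1+r)^{-4}\,\mathrm dr<\infty$. □

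*Proof of Theorem 4.2.* After a dilation, we may assume $\Lambda'=2$, so that $0<\lambda<\Lambda<2$. Fix $b$ with $\max\{|\lambda-1|,|\Lambda-1|\}<b<1$, and put $\rho\coloneqq R+1$ and $\delta\coloneqq\mathrm{DSMW}_1(\mu_0,\mu_1)$.

The shared part in (5) cancels. Hence $\mu_0-\mu_1=\int\mathcal N(m,\Sigma)\,\mathrm d\tau$ for a finitely supported signed measure $\tau$ on $P$ of total mass zero. Likewise, $\nu_\theta(\mu_0)-\nu_\theta(\mu_1)$ is the image of $\tau$ under $(m,\Sigma)\mapsto(\theta\cdot m,(\theta^\top\Sigma\theta)^{1/2})$.

*Step 1: Hermite expansion.* Consider
$$G(w)\coloneqq\int e^{w\cdot x-\|w\|^2/2}f(x)\,\mathrm dx=\int e^{w\cdot m+w^\top(\Sigma-\boldsymbol I_d)w/2}\,\mathrm d\tau=\sum_{a\in\mathbb N_0^d}c_aw^a.$$
By (8), its homogeneous part of degree $k$ is
$$G_k(w)=\int h_k\big(w\cdot m,\;w^\top(\Sigma-\boldsymbol I_d)w\big)\,\mathrm d\tau,\qquad G_0=0.\tag{9}$$
We measure polynomials in the Fischer norm $\|\sum_a b_aw^a\|_{\mathcal F}^2\coloneqq\sum_a a!\,b_a^2$.

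Let $\varphi_d$ be the standard normal density on $\mathbb R^d$. The Hermite polynomials are defined by $e^{w\cdot x-\|w\|^2/2}=\sum_a\mathrm{He}_a(x)\,w^a/a!$. They form an orthogonal basis of $L^2(\varphi_d)$ with squared norms $a!$. Since $\Lambda<2$, we have $f/\varphi_d\in L^2(\varphi_d)$. Together with $\int\mathrm{He}_a\,f\,\mathrm dx=a!\,c_a$, this shows $f=\varphi_d\sum_ac_a\mathrm{He}_a$. Cramér's inequality $|\mathrm{He}_a(x)|\le\sqrt{a!}\,e^{\|x\|^2/4}$ (Indritz, 1961) and the Cauchy–Schwarz inequality now give
$$|f(x)|\le e^{-\|x\|^2/4}\sum_{k\ge1}(k+1)^{d/2}\,\|G_k\|_{\mathcal F}\tag{10}$$
almost everywhere, and hence everywhere by continuity. It remains to bound the series by $C\delta$.

*Step 2: Spherical harmonics.* Let $\mathcal Y_\ell$ be an $L^2(\mathrm d\theta)$-orthonormal basis of the real homogeneous harmonic polynomials of degree $\ell$. We use the following facts from (Axler et al., 2001, Ch. 5). Each $Y\in\mathcal Y_\ell$ is orthogonal on the sphere to all polynomials of degree below $\ell$, and is bounded there by $|\mathcal Y_\ell|^{1/2}$. It satisfies $\|Y\|_{\mathcal F}^2=2^\ell(d/2)_\ell$, where $(\cdot)_\ell$ is the rising factorial. Finally,
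$$G_k(w)=\sum_{2n+\ell=k}\;\sum_{Y\in\mathcal Y_\ell}\langle G_k,Y\rangle\,\|w\|^{2n}\,Y(w),\qquad\langle G_k,Y\rangle\coloneqq\int_{\mathbb S^{d-1}}G_k\,Y\,\mathrm d\theta,\tag{11}$$
with at most $(k+1)^d$ terms.

In the Fischer inner product, multiplication by $\|w\|^2$ is adjoint to the Laplacian, and
$$\Delta(\|w\|^{2n}Y)=4n\,(n-1+\ell+d/2)\,\|w\|^{2n-2}\,Y.$$
Induction on $n$ and the estimate $(d/2)_N\le(N+1)^dN!$ yield, for $2n+\ell=k$,
$$\big\|\,\|w\|^{2n}Y\big\|_{\mathcal F}^2=2^k\,n!\,(d/2)_{k-n}\le(k+1)^d\,\frac{k!}{B_{k,n}}.\tag{12}$$

*Step 3: The coefficients.* Fix a term of (11), and take $g$ from Lemma 4.3. For $i+2j<\ell$, the polynomial $(\theta\cdot m)^i(\theta^\top(\Sigma-\boldsymbol I_d)\theta)^j$ is orthogonal to $Y$. We may thus replace $h_k$ by $g$ in (9) without changing $\langle G_k,Y\rangle$.

Choose, independently of $k$, a smooth cutoff $\chi$ that equals one on $[-R,R]\times[\sqrt\lambda,\sqrt\Lambda]$ and is supported in $\{(s,\sigma)\mid|s|\le\rho,\ |\sigma^2-1|\le b\}$. With $\psi(s,\sigma)\coloneqq\chi(s,\sigma)\,g(s,\sigma^2-1)$, we obtain
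$$\langle G_k,Y\rangle=\int_{\mathbb S^{d-1}}Y(\theta)\int\psi\;\mathrm d\big(\nu_\theta(\mu_0)-\nu_\theta(\mu_1)\big)\,\mathrm d\theta.$$
By Markov's inequality for polynomials, each partial derivative increases the maximum of a polynomial of degree at most $k$ on $[-\rho,\rho]\times[-b,b]$ by a factor of at most $Ck^2$. Hence $\|\psi\|_{C^4}\le Ck^8\max|g|$, with the maximum over this rectangle. Lemmas 4.3 and 4.4 imply
$$|\langle G_k,Y\rangle|\le C\,(k+1)^{9+d/2}\,\sqrt{B_{k,n}}\;h_k(\sqrt2\rho,b)\;\delta.\tag{13}$$

*Step 4: Summation.* When (12) and (13) are inserted into (11), the factors $B_{k,n}$ cancel:
$$\|G_k\|_{\mathcal F}\le C\,(k+1)^{9+2d}\,\sqrt{k!}\;h_k(\sqrt2\rho,b)\;\delta.$$
For positive arguments, all terms of the series in (8) are non-negative. Taking $t=\sqrt{k/b}$ there and using $k!\le e\sqrt k\,(k/e)^k$, we find
$$\sqrt{k!}\;h_k(\sqrt2\rho,b)\le C\,k^{1/4}\,b^{k/2}\,e^{\rho\sqrt{2k/b}}.$$
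Since $b<1$, the series in (10) is at most $C\delta$. □

**Corollary 4.5.** *On $\mathrm{GMM}_{d,P}(\infty)$, the total variation distance is at most $C\,\mathrm{DSMW}$ for every $\kappa$. A bound $\chi^2(\mu_0\,\|\,\mu_1)\le C\,\mathrm{DSMW}^2(\mu_0,\mu_1)$ for the chi-square divergence holds if and only if $\kappa<2$.*

*Proof.* The first claim follows by integrating Theorem 4.2. For any $0<\lambda'<\lambda$, all mixtures in $\mathrm{GMM}_{d,P}(\infty)$ have density at least
$$(2\pi\Lambda)^{-d/2}e^{-(\|x\|+R)^2/(2\lambda)}\ge c\,e^{-\|x\|^2/(2\lambda')}\eqqcolon\gamma(x).\tag{14}$$
If $\kappa<2$, we can arrange $\Lambda'<2\lambda'$, and then $\chi^2(\mu_0\,\|\,\mu_1)\le\int f^2/\gamma\,\mathrm dx\le C\,\mathrm{DSMW}^2(\mu_0,\mu_1)$. If $\kappa\ge2$, the divergence of $\mathcal N(\mathbf 0_d,\Lambda\boldsymbol I_d)$ from $\mathcal N(\mathbf 0_d,\lambda\boldsymbol I_d)$ is infinite. □

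### 4.2 Upper Bounds

Where the difference of the densities is small compared to (14), we remove it by a slow flow. The remaining mass lies in the tails and is handled by (1).

*Proof of Theorem 4.1, part 1.* The case $p=1$ follows from that of any $p\in(1,\frac\kappa{\kappa-1})$, so let $p>1$. Choose $\lambda'<\lambda$ and $\Lambda'>\Lambda$ such that $\kappa'\coloneqq\Lambda'/\lambda'$ satisfies
$$p\alpha\,(\kappa'-1)<\kappa'.\tag{15}$$
Let $\delta\coloneqq\mathrm{DSMW}_1(\mu_0,\mu_1)$. By convexity, it suffices to bound $\mathrm W_p(\mu_0',\mu_1')$ for the mixtures in (5). Since $t\ge\frac12$, Theorem 4.2 shows that the density $f$ of $\mu_0'-\mu_1'$ obeys
$$|f(x)|\le C\delta\,e^{-\|x\|^2/(2\Lambda')}.\tag{16}$$
The case $\delta=0$ is trivial. As $\mathrm W_p$ is bounded on $\mathrm{GMM}_{d,P}(\infty)$, we may assume that $\delta$ is small.

We construct a flux one coordinate at a time. Let $\tilde\varphi$ be the density of $\mathcal N(0,\Lambda')$. Set $f_0\coloneqq f$ and
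$$f_j(x)\coloneqq\tilde\varphi(x_1)\cdots\tilde\varphi(x_j)\int_{\mathbb R^j}f(y,x_{j+1},\dots,x_d)\,\mathrm dy,\qquad j=1,\dots,d.$$
Each $f_j$ obeys (16), $f_d=0$, and $f_{j-1}-f_j$ has integral zero in the variable $x_j$. Let $J_j(x)$ be its integral in that variable over $(-\infty,x_j]$. This is also the negative of its integral over $[x_j,\infty)$. The Gaussian tail bound, applied on whichever half-line avoids the origin, shows that $J_j$ obeys (16) too. With $\gamma$ from (14), we have thus obtained
$$\operatorname{div}J=f,\qquad|f|+\|J\|\le u\gamma,\qquad u(x)\coloneqq C_0\,\delta\,e^{(\kappa'-1)\|x\|^2/(2\Lambda')}.$$

For small $\delta$, there is a radius $r>1$ at which $u=\frac12$, and $r=\mathcal O(\sqrt{\log(1/\delta)})$. Put $\chi(x)\coloneqq\min\{1,(r-\|x\|)_+\}$. The function $\operatorname{div}(\chi J)=\chi f+\nabla\chi\cdot J$ has integral zero and modulus at most $\gamma/2$. Therefore
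$$\tilde\mu\coloneqq\mu_0'-\operatorname{div}(\chi J)\,\mathrm dx$$
is a probability measure with density at least $\gamma/2$. From (2), $\alpha\le1$, and (15), we deduce
$$\mathrm W_p^p(\mu_0',\tilde\mu)\le2^{p-1}\int_{\|x\|\le r}u^p\gamma\,\mathrm dx\le2^{p-1}\int_{\mathbb R^d}u^{p\alpha}\gamma\,\mathrm dx\le C\delta^{p\alpha}.$$
The density of $\tilde\mu-\mu_1'$ is $(1-\chi)f-\nabla\chi\cdot J$. It vanishes for $\|x\|<r-1$ and is bounded by $u\gamma$. By (1), the choice of $r$, and (15),
$$\mathrm W_p^p(\tilde\mu,\mu_1')\le C\delta\,e^{-r^2/(2\Lambda')+Cr}\le C\delta^{\kappa'/(\kappa'-1)}e^{Cr}\le C\delta^{p\alpha}.$$
The triangle inequality finishes the proof. □

### 4.3 Lower Bounds

The slices of a centered Gaussian are governed by $\theta^\top\Sigma\theta$, whereas its tails are governed by $x^\top\Sigma^{-1}x$. We exploit this with two families of Gaussians stretched along tilted axes. Together they cover a third Gaussian in every slice, but they have far less mass in its tail.

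Fix $v>1$ and $\zeta>0$, and let $e_1,e_2$ be the first two unit vectors. Define
$$\Sigma_*\coloneqq\boldsymbol I_d+(v-1)\,e_1e_1^\top,\qquad\Sigma_\pm(s)\coloneqq\boldsymbol I_d+s\,(e_1\pm\zeta e_2)(e_1\pm\zeta e_2)^\top,\quad0\le s\le v-1.$$
All eigenvalues of these matrices lie in $[1,M]$, where $M\coloneqq1+(v-1)(1+\zeta^2)$. For $n\in\mathbb N$ and $s_j\coloneqq j(v-1)/n$, let
$$\begin{aligned}\mu_{0,n}&\coloneqq\frac12\,\mathcal N(\mathbf 0_d,\boldsymbol I_d)+\frac1{4n}\sum_{j=1}^n\sum_\pm\mathcal N(\mathbf 0_d,\Sigma_\pm(s_j)),\\ \mu_{1,n}&\coloneqq\mu_{0,n}+\frac1{4n}\big(\mathcal N(\mathbf 0_d,\Sigma_*)-\mathcal N(\mathbf 0_d,\boldsymbol I_d)\big).\end{aligned}$$

**Proposition 4.6.** *Let $q\coloneqq v(M+1-v)/M$. Then $q>1$, and as $n\to\infty$,*
$$\mathrm{DSMW}(\mu_{0,n},\mu_{1,n})\le\sup_\theta\mathrm W_2(\nu_\theta(\mu_{0,n}),\nu_\theta(\mu_{1,n}))\le\frac Cn,\qquad\mathrm W_p^p(\mu_{0,n},\mu_{1,n})\ge n^{-\frac q{q-1}-o(1)}.$$

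*Proof.* We have $M(q-1)=(v-1)(M-v)>0$.

All means vanish, so the measures $\nu_\theta$ live on the $\sigma$-axis. They coincide if $\theta_1=0$. Otherwise, choose the sign for which $(\theta_1\pm\zeta\theta_2)^2\ge\theta_1^2$. The numbers
$$\sigma_j\coloneqq\big(1+s_j(\theta_1\pm\zeta\theta_2)^2\big)^{1/2},\qquad j=0,\dots,n,$$
increase in steps of at most $(M-1)/(2n)$ from $\sigma_0=1$ to $\sigma_n\ge\sigma_*\coloneqq(\theta^\top\Sigma_*\theta)^{1/2}$. Each of them carries mass at least $1/(4n)$ under $\nu_\theta(\mu_{0,n})$. Applying (3) to those $\sigma_j$ that do not exceed $\sigma_*$, followed by $\sigma_*$, gives
$$\mathrm W_2^2(\nu_\theta(\mu_{0,n}),\nu_\theta(\mu_{1,n}))\le\frac{(\sqrt v-1)(M-1)}{8n^2}.$$

For the lower bound, the Sherman–Morrison formula shows
$$e_1^\top\Sigma_\pm(s)^{-1}e_1=1-\frac s{1+s(1+\zeta^2)}\ge1-\frac{v-1}M=\frac qv,\qquad e_1^\top\Sigma_*^{-1}e_1=\frac1v.$$
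The first estimate includes $\boldsymbol I_d=\Sigma_\pm(0)$. Let $A_1$ and $A_2$ be the balls of radius one and two around $re_1$, where $r>0$. Since all covariance eigenvalues lie in $[1,M]$,
$$\mu_{0,n}(A_2)\le C\,e^{-qr^2/(2v)+2r},\qquad\mu_{1,n}(A_1)\ge\frac cn\,e^{-r^2/(2v)-r},$$
with constants independent of $n$ and $r$. Every transport plan moves a mass of at least $\mu_{1,n}(A_1)-\mu_{0,n}(A_2)$ over a distance of at least one. Fix $q'\in(1,q)$, and define $r$ by $n=e^{(q'-1)r^2/(2v)}$. For large $n$,
$$\mathrm W_p^p(\mu_{0,n},\mu_{1,n})\ge c\,e^{-q'r^2/(2v)-r}-C\,e^{-qr^2/(2v)+2r}\ge n^{-\frac{q'}{q'-1}-o(1)}.$$
Since $q'<q$ was arbitrary, the claim follows. □

*Proof of Theorem 4.1, parts 2 and 3.* By a dilation, let $\lambda=1$. Between $\mathcal N(\mathbf 0_d,\boldsymbol I_d)$ and $\mathcal N(\mathbf 0_d,(1+\epsilon)^2\boldsymbol I_d)$, all distances involved are proportional to $\epsilon$. This excludes $\alpha>1$. By Proposition 4.6, on any class containing the pairs $(\mu_{0,n},\mu_{1,n})$, inequality (7) forces
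$$\alpha\le\frac q{p(q-1)}.$$

For part 2, take $v=\kappa$. We obtain $P$-pairs with $t=\frac12$ and
$$\mu_0'=\mathcal N(\mathbf 0_d,\boldsymbol I_d),\qquad\mu_1'=\big(1-\tfrac1{2n}\big)\,\mathcal N(\mathbf 0_d,\boldsymbol I_d)+\tfrac1{2n}\,\mathcal N(\mathbf 0_d,\Sigma_*).$$
Since $q\to\kappa$ as $\zeta\to\infty$, the first claim follows. For the second, note that $\mathrm{DSMW}_1(\mu_0',\mu_1')\le\sqrt\kappa/(2n)$. The only covariance in $\mu_0'$ is $\boldsymbol I_d$, so the lower bound in Proposition 4.6 holds for $(\mu_0',\mu_1')$, by the same proof, with $q=v=\kappa$.

For part 3, take $v=(\kappa+1)/2$ and $\zeta=1$. Then $M=\kappa$, so all components lie in $P$. Moreover, $q=(\kappa+1)^2/(4\kappa)$, and thus $q/(q-1)=(\kappa+1)^2/(\kappa-1)^2$. □

Proposition 4.6 bounds every slice before the second projection. The obstructions therefore remain if the second slicing is omitted, or if the average over $\theta$ is replaced by a maximum.

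## 5 Conclusion

The bound $\mathrm{SW}_2\le C\,\mathrm{DSMW}^{1/6}$ improves to a linear bound on all GMMs, with optimal constant $\sqrt{C_*}$. For non-degenerate components with $\kappa<2$, DSMW even retains the guarantee $\mathrm W_2\le\mathrm{MW}$ up to a factor that does not depend on the number of components. For large $\kappa$ and $d\ge2$, it does not, and the optimal exponent tends to $1/2$.

Some questions remain open. We determined the exponent exactly for $P$-pairs, but we did not decide whether it is attained when $\kappa\ge p/(p-1)$. For DSMW on $\mathrm{GMM}_{d,P}(\infty)$, parts 1 and 3 of Theorem 4.1 leave a gap: for $p=2$, the threshold lies in $[2,3+2\sqrt2]$, and the exponent is $\frac12+\Theta(1/\kappa)$ for large $\kappa$. Finally, the constants in Section 4 depend on the dimension, and we made no attempt to optimize them.
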